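\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~~}}
\newcommand{\OPT}{{\tt OPT}}
\newcommand{\LR}{{\tt LR}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\frF}{\mathfrak F}

\title{\Large\bf From Lagrangian integrality gaps to tight lower bounds\\ for min-oracle algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete problems $\min_{X\in D^d}\sum_{t=1}^m f_t(X)$ in which each finite-valued term is available only through a {\em min-oracle}, i.e.\ a routine that minimizes $f_t$ plus arbitrary unary costs. Such oracles suffice to solve the Lagrangian relaxation, and we ask whether they suffice for anything better. Fix $m$ and $D$, and let each $f_t$ range over a class closed under nonnegative combinations and under renaming or identifying variables. We show that, up to an arbitrarily small additive error, the best approximation factor attainable with $e^{o(d)}$ oracle calls equals the integrality gap of the relaxation. Only oracle calls are counted. The result holds for all such classes if the oracles may err by an arbitrarily small amount. For exact oracles it holds for submodular, supermodular and several other classes, though not for all. As an application, for submodular welfare with any fixed number of bidders, the best factor attainable with subexponentially many demand queries is the gap of the configuration LP. We also show that the known factor $8/9$ is optimal for maximizing a monotone submodular function under a cardinality constraint with subexponentially many demand queries.
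\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the labeling problem
\begin{equation}\label{eq:problem}
\OPT(f)=\min_{X\in D^d} f(X),\qquad f(X):=\sum_{t=1}^m f_t(X),
\end{equation}
where $D$ is a finite set of labels and the subproblems $f_t:D^d\to\R$ take finite values. We regard $m$ and $D$ as fixed and let the number of variables $d$ grow. An instance is {\em normalized} if $|f_t|\le 1$ for all $t$.

Two assumptions describe what an algorithm knows about the instance.
\begin{itemize}
\item Each $f_t$ is accessed through a \textbf{min-oracle}. A query consists of unary costs $y_v:D\to\R\cup\{+\infty\}$ for $v\in[d]$, none identically $+\infty$. Writing $y(X)=\sum_v y_v(X_v)$, a {\em $\delta$-accurate} answer is a pair $(X,z)$ with
\[
f_t(X)+y(X)\le\min\,(f_t+y)+\delta,\qquad |z-f_t(X)|\le\delta .
\]
The oracle is {\em exact} if $\delta=0$. Infinite costs allow the algorithm to fix variables, and in particular to evaluate $f_t$. Algorithms may be adaptive and randomized, and must work with any oracle of the stated accuracy.

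\item Each $f_t$ belongs to a known \textbf{class} $\calC_t$. By a class we mean a set of functions of arbitrary arities that is closed under nonnegative linear combinations and under {\em minors}: if $g\in\calC_t$ has arity $k$ and $s:[k]\to[d]$ is any map, then $X\mapsto g(X_{s(1)},\ldots,X_{s(k)})$ is in $\calC_t$. The resulting set of instances is called a {\em family} and denoted by $\frF$.
\end{itemize}
The submodular functions form a class, and so do the supermodular ones. The weighted instances of any finite-valued constraint language also form a class.

\myparagraph{The relaxation and its dual}
The Lagrangian relaxation of~\eqref{eq:problem} is
\begin{equation}\label{eq:LR}
\LR(f)=\min_{\mu_1,\ldots,\mu_m}\ \sum_t\E_{\mu_t}f_t
\;=\;\max_{y_1+\ldots+y_m=0}\ \sum_t\min\,(f_t+y_t).
\end{equation}
The minimum is over distributions $\mu_t$ on $D^d$ that have the same marginal on each variable. We call such a tuple {\em feasible}. The maximum is over finite queries $y_t$, and equality is LP duality. Clearly $\LR(f)\le\OPT(f)$. A number $\alpha>0$ is {\em valid} for $\frF$ if
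\[
\OPT(f)\le\alpha\cdot\LR(f)\qquad\forall f\in\frF .
\]
For nonnegative costs, the smallest valid $\alpha$ is the usual integrality gap. Maximization problems have nonpositive costs, and their gap is the largest valid $\alpha$.

\myparagraph{Contributions}
An algorithm can use min-oracles for much more than solving~\eqref{eq:LR}. It can branch, probe, or reason exhaustively about the integer points consistent with the answers so far. We show that in the worst case none of this improves the approximation factor. For normalized instances the results are as follows.
\begin{itemize}
\item If $\alpha$ is valid, then $O(d^2/\varepsilon^2)$ calls give a labeling of expected cost at most $\alpha\cdot\OPT+O(\varepsilon+\delta)$. The rounding step need not be efficient in general. For Lipschitz subproblems, a number of calls independent of $d$ and time linear in $d$ suffice (Theorem~\ref{th:upper}).
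\item If $\alpha$ is not valid, then for some $\varepsilon>0$ and every $\delta>0$, reaching expected cost $\alpha\cdot\OPT+\varepsilon$ takes $e^{\Omega(d)}$ calls to $\delta$-accurate oracles. This holds for every family (Theorem~\ref{th:inexact}).
\item The same lower bound holds for exact oracles if each class is of one of three types listed in Section~\ref{sec:exact}. These include submodular and supermodular functions, and negatives of XOS and subadditive valuations (Theorem~\ref{th:exact}). Some restriction is necessary here (Remark~\ref{rem:learn}).
\end{itemize}
Thus a single finite instance with an integrality gap yields an exponential lower bound, with no complexity assumption.

\subsection{Motivating example}\label{sec:example}

Min-oracles are the standard interface for dual decomposition in graphical models~\cite{SK,KP}. They also appear, under another name, in combinatorial auctions. There $d$ items are to be divided among $m$ bidders. Bidder $t$ has a nondecreasing valuation $u_t:2^{[d]}\to\R$ with $u_t(\varnothing)=0$, and the goal is to maximize the total value, or {\em welfare}. This is problem~\eqref{eq:problem} with
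\[
D=[m],\qquad f_t(X)=-u_t(\{v: X_v=t\}).
\]
A min-oracle call asks for a bundle maximizing value minus price, where item $v$ has price $y_v(t)-\min_{t'\ne t}y_v(t')$. By monotonicity, items with a negative price can be priced at zero and then added to the bundle. So the oracle is equivalent to the usual {\em demand} and {\em value queries}.

Relaxation~\eqref{eq:LR} becomes the {\em configuration LP}, which picks a random bundle for each bidder so that each item is used at most once in expectation. Indeed, a feasible tuple gives such bundles. Conversely, by monotonicity we may assume that the probabilities $q_v(t)$ of item $v$ being in the bundle of $t$ sum to one. We then obtain $\mu_t$ by giving each item outside that bundle a label $t'\neq t$ with probability proportional to $q_v(t')$.

For submodular bidders, Feige and Vondr\'ak~\cite{FV} showed that the gap of this LP is strictly better than $1-1/e$, and is at most $5/6$ for two bidders. The hardness results that we know of come from communication complexity~\cite{DV}. They exclude factors above $17/18$ for two bidders and above $1-1/(2e)$ for many bidders. Our results show that the threshold for demand queries is exactly the gap of the LP.

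\subsection{Related work}\label{sec:related}

Swoboda and Kolmogorov~\cite{SK} solved~\eqref{eq:LR} with min-oracles by a proximal Frank-Wolfe scheme. Kolmogorov and Pock~\cite{KP} accelerated it and obtained dual accuracy $O(1/n^2)$ from $O(n\log n)$ calls. Dong et al.~\cite{Dong} gave a method for decomposable convex problems whose number of calls is logarithmic in the accuracy. These papers concern the cost of solving the relaxation. We keep the oracle model of~\cite{KP} and ask whether the relaxation is the right target. Methods that tighten it by inspecting individual factors, such as~\cite{LAK}, lie outside this model.

For explicitly given constraints of bounded arity, the languages solved exactly by the basic LP were characterized in~\cite{KTZ}. Raghavendra~\cite{Rag} showed that under the Unique Games Conjecture the approximation threshold is the gap of a semidefinite relaxation. Our theorem is of the same kind, for a different model and relaxation.

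Closest to our proofs is the symmetry gap method of Vondr\'ak~\cite{Von}, which builds on~\cite{FMV} and gives lower bounds for {\em value} oracles. Ene, Vondr\'ak and Wu~\cite{EVW} related the symmetry gap to the gap of the basic LP for a family of minimization problems. We borrow several tools from this line of work: cloning of variables, a hidden random partition derived from a fractional solution, and a slow cutoff combined with a strictly concave correction. Hiding a solution behind a pointwise minimum is also a familiar device, see e.g.~\cite{SF}. A min-oracle, however, searches all labelings at once, and value-oracle bounds can fail for it. The bound $1-1/e$ for submodular welfare is an example~\cite{FV}. The new ingredients are Lemma~\ref{lemma:key}(c), which controls this search, and the constructions that make the answers agree exactly.

Lower bounds for demand queries have often been derived from communication complexity, one class at a time~\cite{NS,DNS,DV,Ezra}. Such bounds apply to arbitrary protocols, whereas ours do not. On the algorithmic side we use the minimax argument of Feige, Feldman and Talgam-Cohen~\cite{FFT} for oblivious rounding, and a merging of variables in the spirit of Raghavendra and Steurer~\cite{RS}.

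\subsection{Notation and organization of the paper}

For a function $g$ of $k$ variables and distributions $p_1,\ldots,p_k$ on the labels, the {\em multilinear extension} $\tilde g(p)$ is the expectation of $g$ when variable $v$ is drawn independently from $p_v$. Note that $\tilde f(p)\ge\OPT(f)$ for all $p$. A function of $d$ variables is {\em $\Lambda$-Lipschitz} if changing one variable changes its value by at most $\Lambda/d$. Normalized subproblems are $2d$-Lipschitz.

Section~\ref{sec:upper} gives the algorithm. Sections~\ref{sec:inexact} and~\ref{sec:exact} give the lower bounds for inexact and exact oracles, and Section~\ref{sec:applications} applies them to demand queries. Appendix~\ref{app:facts} recalls standard facts, and Appendices~\ref{app:key} and~\ref{app:exact} contain the longer proofs.

\section{Algorithms that attain the gap}\label{sec:upper}

We first need a nearly optimal feasible tuple. Since the oracles may be inexact and we want explicit constants, we use projected supergradient ascent. Let $e(X)\in\{0,1\}^{[d]\times D}$ be the indicator vector of $X$, and put
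\[
Y=\left\{(y_2,\ldots,y_m): \|y_t\|_\infty\le\tfrac{\Lambda}{2d}\right\},\qquad R^2=\frac{m|D|\Lambda^2}{4d},\qquad \Gamma^2=2md .
\]

\begin{algorithm}[H]
\DontPrintSemicolon
set $J=\lceil m^2\Lambda^2|D|/\varepsilon^2\rceil$, $\gamma=R/(\Gamma\sqrt J)$ and $y^1=0\in Y$\;
\For{$j=1,\ldots,J$}{
put $y^j_1=-\sum_{t\ge2}y^j_t$, and for each $t$ let $X^j_t$ be the answer of oracle $t$ to $y_t^j$\;
let $y^{j+1}$ be the projection of $y^j+\gamma g^j$ onto $Y$, where $g^j=(e(X^j_t)-e(X^j_1))_{t\ge2}$\;
}
\caption{Supergradient ascent on the dual.}\label{alg:ascent}
\end{algorithm}

\medskip
Put two variables in the same {\em group} if they have equal labels in each of the labelings $X^j_t$. There are at most $|D|^{mJ}$ groups.

\begin{lemma}\label{lemma:sparse}
Suppose that all $f_t$ are $\Lambda$-Lipschitz and the oracles are $\delta$-accurate. The labelings $X^j_t$ determine a feasible tuple $\hat\mu$, supported on labelings that are constant on groups, with $\sum_t\E_{\hat\mu_t}f_t\le\LR(f)+\varepsilon+m\delta$.
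\end{lemma}
\begin{proof}
By the dual form of~\eqref{eq:LR}, for each $j$ we have $\sum_tf_t(X_t^j)+\langle y^j,g^j\rangle\le\LR(f)+m\delta$. Also $\|y\|\le R$ on $Y$ and $\|g^j\|\le\Gamma$. Fact~(F2) of Appendix~\ref{app:facts} then gives $\frac1J\sum_j\langle y-y^j,g^j\rangle\le R\Gamma/\sqrt J\le\varepsilon$ for all $y\in Y$. Let $x_t=\frac1J\sum_je(X^j_t)$. Averaging over $j$ and maximizing over $y$, we obtain
\begin{equation}\label{eq:penalized}
\frac1J\sum_{j,t}f_t(X_t^j)+\frac{\Lambda}{2d}\sum_{t\ge2}\|x_t-x_1\|_1\le\LR(f)+\varepsilon+m\delta .
\end{equation}
To sample from $\hat\mu_t$, pick $X^j_t$ with $j$ uniform. Then relabel each group as a whole, using a maximal coupling of its marginal under $x_t$ with its marginal under $x_1$. All $\hat\mu_t$ have marginals $x_1$. The expected number of changed variables is $\frac12\|x_t-x_1\|_1$, so the cost of $\hat\mu$ is at most the left side of~\eqref{eq:penalized}.
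\end{proof}

\begin{theorem}\label{th:upper}
Let $\alpha$ be valid for $\frF$, let $\varepsilon\in(0,1]$, and let $f\in\frF$ be a normalized instance with $\delta$-accurate oracles, $\delta\ge0$.\\
(a) A randomized algorithm with $O(m^3d^2|D|/\varepsilon^2)$ calls, and with no bound on its other computations, returns $X$ with $\E f(X)\le\alpha(\LR(f)+\varepsilon+m\delta)$.\\
(b) If all $f_t$ are $\Lambda$-Lipschitz for a given $\Lambda$, then a deterministic algorithm returns $X$ with $f(X)\le\alpha(\LR(f)+\varepsilon+m\delta)+2m\delta$. It makes $O(1)$ calls and $O(d)$ other operations, with constants depending on $m,|D|,\Lambda,\varepsilon$.
\end{theorem}
\begin{proof}
{\bf(a)} Apply Lemma~\ref{lemma:sparse} with $\Lambda=2d$. The normalized instances $g\in\frF$ with $d$ variables form a convex set. Each of them satisfies
\[
\min_Xg(X)\le\alpha\,\LR(g)\le\alpha\sum_t\E_{\hat\mu_t}g_t .
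\]
By the minimax theorem (F3), a single distribution $\nu$ on labelings satisfies $\E_\nu g\le\alpha\sum_t\E_{\hat\mu_t}g_t$ for all these $g$. It depends only on $\frF$, $\alpha$ and $\hat\mu$, so we can sample $X$ from it without further calls.

{\bf(b)} Identify the variables within each group. The resulting instance $f'$ is in $\frF$, since classes are closed under minors, and $\hat\mu$ is feasible for it. Hence $\OPT(f')\le\alpha(\LR(f)+\varepsilon+m\delta)$. Evaluate all labelings of the groups and return the one with the smallest reported cost. Each reported cost is within $m\delta$ of the true one.
\end{proof}

\section{First construction: inexact oracles}\label{sec:inexact}

We will turn a fractional solution of a small instance into an integral solution of a large one, in such a way that the oracles do not reveal it.

Fix a distribution $\mu$ on $D^k$ with rational marginals $q_1,\ldots,q_k$. Pairs $(v,a)$ with $q_v(a)=0$ are ignored throughout. Call $n$ {\em admissible} if all $nq_v(a)$ are integers. Replace variable $v$ by a {\em block} of $n$ clones $(v,1),\ldots,(v,n)$. Let $Z\in D^{k\times n}$ be uniformly random subject to the condition that exactly $nq_v(a)$ clones of block $v$ have $Z_{v,j}=a$. These clones form the {\em cell} $(v,a)$. The law of $Z$ depends on $\mu$ only through $q$.

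Clones take labels in a finite set $L$, with $L=D$ until Section~\ref{sec:exact}. We write $L=\{0,\ldots,h\}$, and use the probabilities of the events ``label $\ge\ell$'', $\ell=1,\ldots,h$, as coordinates for distributions on $L$. Given $X\in L^{k\times n}$, let $P_{v,a}$ be the empirical distribution of its labels on cell $(v,a)$. Define
\[
p_v=\sum_aq_v(a)P_{v,a},\qquad \sigma=\sum_{v,a}q_v(a)\,\|P_{v,a}-p_v\|^2 .
\]
Thus $p_v=p_v(X)$ is the empirical distribution on block $v$ and does not depend on $Z$, while $\sigma$ measures the correlation of $X$ with $Z$. For a polynomial $\varphi$ in $k$ distributions, put
\begin{equation}\label{eq:lifts}
\varphi^\circ=\varphi(p_1,\ldots,p_k),\qquad
\varphi^\mu=\E_{a\sim\mu}\,\varphi(P_{1,a_1},\ldots,P_{k,a_k}).
\end{equation}
We view $\sigma$, $\varphi^\circ$ and $\varphi^\mu$ both as polynomials in $P$, on a product of simplices, and as functions of $X$.

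\begin{lemma}\label{lemma:key}
There are constants $C,c>0$, depending only on $\varphi$ and $\mu$, such that the following hold for all admissible $n$ and all $\tau\in(0,1]$.\\
(a) $|\varphi^\mu-\varphi^\circ|\le C\sigma$ and $\|\nabla_P(\varphi^\mu-\varphi^\circ)\|\le C\sqrt\sigma$.\\
(b) For each fixed labeling $X$, \ $\Pr_Z[\sigma(X)>\tau]\le Ce^{-c\tau n}$.\\
(c) For each fixed query $y$,
\[
{\Pr}_Z\big[\min\,(\varphi^\mu+y)<\min\,(\varphi^\circ+y)-\tau\big]\le C\tau^{-|L|}e^{-c\tau^2n}.
\]
\end{lemma}

Part (c) covers all labelings, including those that depend on $Z$. The reason it holds is that a query chosen independently of $Z$ looks alike on all cells of a block. Whatever a labeling does on one cell can then be imitated on the whole block at nearly the same average price. So $\varphi^\mu(X)+y(X)$ is, up to a small error, at least an average of values of $\varphi^\circ+y$.

We now state what is needed from each subproblem. A {\em disguise} of $(g,\mu)$ with {\em loss} $\eta$ consists of functions $F$ and $G_Z$ on $D^{k\times n}$, for all admissible $n$ and all $Z$. They must be bounded uniformly in $n$ and $Z$, $F$ must not depend on $Z$, and
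\begin{equation}\label{eq:disguise}
F(X)\ge\tilde g(p(X))-\eta\quad\forall X,\qquad\qquad G_Z(Z)\le\E_\mu g+\eta .
\end{equation}
Its {\em failure probability at accuracy $\delta$} is the supremum, over queries $y$ and minimizers $X$ of $F+y$, of the probability that $(X,F(X))$ is not a $\delta$-accurate answer to $y$ for $G_Z$.

\begin{proposition}\label{prop:inexact}
For any $g:D^k\to\R$, the functions $F=\tilde g^\circ$ and $G_Z=\tilde g^\mu$ are convex combinations of minors of $g$, and form a disguise with loss $0$. Its failure probability at accuracy $\delta\in(0,1]$ is at most $C\delta^{-|D|}e^{-c\delta^2n}$, where $C,c>0$ depend only on $g$ and $\mu$.
\end{proposition}
\begin{proof}
Both functions are expectations of $g(X_{1,j_1},\ldots,X_{k,j_k})$. For $F$, each $j_v$ is uniform in its block. For $G_Z$, we draw $a\sim\mu$ and take $j_v$ uniform in cell $(v,a_v)$. In particular $G_Z(Z)=\E_\mu g$. Let $X$ minimize $F+y$. By Lemma~\ref{lemma:key}, except with the stated probability, $|G_Z(X)-F(X)|\le\delta/2$ and $\min(G_Z+y)\ge\min(F+y)-\delta/2$. The answer $(X,F(X))$ is then $\delta$-accurate.
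\end{proof}

Before turning to algorithms, we note a consequence for certificates, which holds for exact answers. The cloned instance $(\tilde f_1^\circ,\ldots,\tilde f_m^\circ)$ has optimum $\OPT(f)$. Yet a short list of oracle answers cannot prove a bound noticeably above $\LR(f)$, even if the queries are chosen with full knowledge of the instance.

\begin{corollary}\label{cor:certificate}
For every instance $f$ and $\eta>0$ there is $c>0$ such that the following holds for infinitely many $n$. Any $e^{cn}$ exact oracle answers for the cloned instance are also exact answers for some instance whose optimum is at most $\LR(f)+\eta$.
\end{corollary}
\begin{proof}
Take an optimal vertex $(\mu_t)$ of the LP~\eqref{eq:LR}, which is rational. Let $F_t,G_{t,Z}$ be given by Proposition~\ref{prop:inexact}, and let $\tau=\min\{1,\eta/m\}$. By Lemma~\ref{lemma:key}(c) and a union bound, some $Z$ satisfies $\min(G_{t,Z}+y)+\tau\ge\min(F_t+y)$ for all listed calls $(t,y)$. The subproblems $\min\{F_t,G_{t,Z}+\tau\}$ then admit the same answers, and their sum at $Z$ is at most $\LR(f)+\eta$.
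\end{proof}

\subsection{Overall lower bound}

The distributions in a feasible tuple have common marginals, so one random $Z$ serves all subproblems. Given disguises $(F_t,G_{t,Z})$, we write $G_Z$ for the instance $(G_{1,Z},\ldots,G_{m,Z})$ and for its total cost.

\begin{lemma}\label{lemma:transfer}
Let $(\mu_t)$ be a feasible tuple for $f$ with rational marginals. Suppose that each $(f_t,\mu_t)$ has a disguise with loss $\eta$ and failure probability at most $\beta$ at accuracy $\delta\ge0$. Then the instances $G_Z$ have $\delta$-accurate oracles for which the output $X$ of any algorithm making at most $T$ calls satisfies
\[
G_Z(X)\ge\tilde f(p(X))-m(\eta+\delta)\ge\OPT(f)-m(\eta+\delta)
\]
with probability at least $1-(T+m)\beta$, over $Z$ and the coins of the algorithm.
\end{lemma}
\begin{proof}
Fix exact oracles for the $F_t$. Let the oracle for $G_{t,Z}$ copy the answer for $F_t$ whenever that answer is $\delta$-accurate, and answer exactly otherwise. Fix the coins and run the algorithm on $(F_t)$. Append $m$ calls that evaluate its output. None of these calls depends on $Z$. With probability at least $1-(T+m)\beta$ all their answers are copied, and by induction the run on $G_Z$ is identical. The appended calls then give $G_{t,Z}(X)\ge F_t(X)-\delta$, and~\eqref{eq:disguise} finishes the proof.
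\end{proof}

\begin{theorem}\label{th:inexact}
Let $\frF$ be any family, and suppose that $\alpha>0$ is not valid for $\frF$. There are $\varepsilon,c>0$ such that the following holds for all $\delta\in(0,c)$ and all sufficiently large $d$. If an algorithm with $\delta$-accurate oracles guarantees $\E f(X)\le\alpha\cdot\OPT(f)+\varepsilon$ on all normalized instances in $\frF$ with $d$ variables, then in the worst case it makes at least $c\,\delta^{|D|}e^{c\delta^2d}-m$ calls.
\end{theorem}
\begin{proof}
Choose $f\in\frF$, with $k$ variables, such that $\Delta=\OPT(f)-\alpha\LR(f)>0$, and scale it to be normalized. Let $(\mu_t)$ be an optimal vertex of~\eqref{eq:LR}, and apply Proposition~\ref{prop:inexact} with the largest admissible $n\le d/k$. The remaining $d-kn$ variables are dummies. The instances $G_Z$ are normalized, belong to $\frF$, and satisfy $\OPT(G_Z)\le\LR(f)$. All total costs lie in $[-m,m]$, so Lemma~\ref{lemma:transfer} gives
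\[
\E\big[G_Z(X)-\alpha\,\OPT(G_Z)\big]\ge\Delta-m\delta-2m(T+m)\beta .
\]
Take $\varepsilon=\Delta/3$ and $\delta\le\min\{1,\Delta/(3m)\}$. The guarantee of the algorithm forces $(T+m)\beta\ge\Delta/(6m)$. It remains to substitute the bound on $\beta$ from Proposition~\ref{prop:inexact}.
\end{proof}

The bound remains superpolynomial for errors as small as $\delta=d^{-1/3}$. Changing one clone changes $G_{t,Z}$ by at most $2/n$, so the hard instances are Lipschitz with a constant independent of $d$. On such instances, a valid factor costs $O(1)$ calls by Theorem~\ref{th:upper}(b), whereas the factor $\alpha$ costs exponentially many.

\begin{remark}\label{rem:learn}
Theorem~\ref{th:inexact} does not extend to exact oracles for all families. Let $m=2$, $D=\{0,1\}$, and let both classes consist of the sums of pairwise terms. The instance $f_1=[X_1\ne X_2]$, $f_2=[X_1=X_2]$ has $\LR=0$ and $\OPT=1$, so no $\alpha$ is valid. However, $O(d^2)$ exact evaluations determine every subproblem, and hence an optimal labeling.
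\end{remark}

\section{Second construction: exact oracles}\label{sec:exact}

For exact oracles, $G_Z$ must coincide with $F$ on the returned labelings, and no labeling correlated with $Z$ may beat them by even a tiny margin. The class has to leave room for such a modification. Consider the following types of classes over a label set $L$.
\begin{itemize}
\item[(i)] The submodular functions on powers of the chain $L$, possibly restricted by any of the conditions ``nondecreasing'', ``nonnegative'' and ``zero at the all-zero labeling''. We also allow the negatives of the functions in such a class.
\item[(ii)] For $L=\{0,1\}$, the negatives of a class of nonnegative set functions that contains the cardinality function and is closed under pointwise maxima. Examples are the subadditive valuations and the XOS valuations (maxima of nonnegative additive functions).
\item[(iii)] A class that is closed under minimizing out variables and contains a {\em soft equality}, i.e.\ a function $\rho:L^2\to\R_{\ge0}$ that vanishes exactly on the diagonal. Examples are the functions representable by graph cuts with auxiliary nodes, and the bisubmodular functions, with $\rho(a,b)=|a-b|$ on $\{-1,0,1\}$.
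\end{itemize}
We call a class over $D$ {\em pliable} if it consists of the functions $X\mapsto g(\pi(X_1),\ldots,\pi(X_d))$, where $\pi:D\to L$ is a fixed surjection and $g$ ranges over a class of one of these types. In Section~\ref{sec:example}, the map for bidder $t$ is $\pi(a)=[a=t]$.

\begin{proposition}\label{prop:exact}
Let $g$ belong to a pliable class $\calC$, let $\mu$ have rational marginals, and let $\eta>0$. Then $(g,\mu)$ has a disguise with loss $\eta$ whose functions belong to $\calC$, and whose failure probability at accuracy $0$ is at most $Ce^{-cn}$, with $C,c>0$ independent of $n$.
\end{proposition}

Type (i) is the most delicate. There we pass from $\varphi^\circ$ to $\varphi^\mu$ very slowly as $\sigma$ grows, and always keep a small fraction of $\varphi^\circ$. We arrange for this fraction to be strictly submodular (or strictly supermodular). It absorbs the interpolation error and also a small penalty on $\sigma$. The penalty in turn outweighs the error $\tau$ of Lemma~\ref{lemma:key}(c).

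\begin{theorem}\label{th:exact}
Suppose that all classes of $\frF$ are pliable, and that $\alpha>0$ is not valid for $\frF$. There are $\varepsilon,c>0$ such that the following holds for all sufficiently large $d$. If an algorithm with exact oracles guarantees $\E f(X)\le\alpha\cdot\OPT(f)+\varepsilon$ on all normalized instances in $\frF$ with $d$ variables, then in the worst case it makes at least $e^{cd}$ calls.
\end{theorem}
\begin{proof}
Choose $f$, $\Delta$, $(\mu_t)$ and $n$ as in the proof of Theorem~\ref{th:inexact}. Apply Proposition~\ref{prop:exact} to each subproblem with $\eta=\Delta/(3m(1+\alpha))$, and let $B\ge1$ bound all resulting functions in absolute value. Now $\OPT(G_Z)\le\LR(f)+m\eta$, so Lemma~\ref{lemma:transfer} gives
\[
\E\big[G_Z(X)-\alpha\,\OPT(G_Z)\big]\ge\tfrac23\Delta-2mB(T+m)\,Ce^{-c'n}
\]
for some $C,c'>0$. The instances $G_Z/B$ are normalized and belong to $\frF$. The claim follows with $\varepsilon=\Delta/(3B)$.
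\end{proof}

\begin{remark}
The hard subproblems can have very simple oracles. Apply the construction for type~(iii) to the instance of Remark~\ref{rem:learn}, with $\rho(a,b)=[a\ne b]$. Each subproblem becomes a nonnegative graphical model on a star. Its center has at most 16 labels and is minimized out, so that queries reach only the leaves. The oracle is linear-time dynamic programming on a tree. Nevertheless the optimum is $O(\eta)$, while $e^{o(d)}$ calls find, with high probability, only labelings of cost at least $1$.
\end{remark}

\section{Applications}\label{sec:applications}

In this section the oracles are exact, and a query means a demand or value query. Approximation factors refer to the expected value of the output.

\myparagraph{Welfare maximization}
Fix a class of valuations. Let $\alpha_m$ be the infimum, over instances with $m$ bidders, of the optimal welfare divided by the value of the configuration LP. Giving all items to one bidder shows that $\alpha_m\ge1/m$.

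\begin{corollary}\label{cor:welfare}
Fix $m$ and $\varepsilon>0$, and consider monotone submodular, XOS, or subadditive valuations. The factor $\alpha_m-\varepsilon$ is attainable with polynomially many queries and unrestricted computation. The factor $\alpha_m+\varepsilon$ requires $e^{\Omega(d)}$ queries. In particular, for two submodular bidders the factor $5/6+\varepsilon$ requires $e^{\Omega(d)}$ queries.
\end{corollary}
\begin{proof}
Scale the valuations so that $\max_tu_t([d])=1$. The optimal welfare is then at least $1$, and Theorem~\ref{th:upper}(a) gives the first claim. The classes are pliable, of type (i) or (ii), and $\alpha_m+\varepsilon$ is not valid. Theorem~\ref{th:exact} gives the second claim.

For the last claim we recall the example of~\cite{FV}. There are four items. Both bidders value single items at $3$, and sets of three or four items at $6$. Pairs are valued as follows.
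\[
\begin{array}{c|ccc}
 & \{1,2\},\{3,4\} & \{1,3\},\{2,4\} & \{1,4\},\{2,3\}\\ \hline
u_1&6&4&5\\
u_2&4&6&5
\end{array}
\]
The valuations are submodular, since each pair is worth at most $6$ and the values of two distinct overlapping pairs sum to at least $9$. The optimal welfare is $10$. The LP reaches $12$ by giving each bidder each of its two best pairs with probability $1/2$.
\end{proof}

For XOS and subadditive valuations, strong lower bounds were already known from communication complexity~\cite{DNS,Ezra}. To our knowledge the submodular case is new.

\myparagraph{Cardinality constraint}
Badanidiyuru, Dobzinski and Oren~\cite{BDO} showed that a monotone submodular valuation can be maximized under a cardinality constraint to within a factor $8/9$ with polynomially many queries. Their algorithm rounds the natural LP. The next result turns a gap example for that LP into a matching bound for all algorithms.

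\begin{corollary}\label{cor:cardinality}
For every $\varepsilon>0$, maximizing a monotone submodular valuation on $d$ items under a cardinality constraint to within a factor $8/9+\varepsilon$ requires $e^{\Omega(d)}$ queries.
\end{corollary}
\begin{proof}
Consider the valuation on $\{0,1\}^4$ given by
\[
u(X)=1-\Big(1-\frac{X_1}2\Big)\Big(1-\frac{X_2+X_3+X_4}3\Big).
\]
It is the covered fraction of a $2\times3$ grid, where item 1 covers a row and the other items cover the columns. Hence it is monotone submodular. Let $\mu$ be uniform on $(1,0,0,0)$ and $(0,1,1,1)$, so that $\E_\mu u=3/4$ and all marginals are $1/2$. Apply Proposition~\ref{prop:exact} to $(-u,\mu)$. This gives monotone submodular valuations $-G_Z$ on $4n$ items. The set $Z$ has size $2n$ and value at least $3/4-\eta$.

Impose the constraint $|X|\le2n$. Then $\sum_vp_v(X)\le2$, and with $x=p_1(X)\in[0,1]$ we get
\[
\tilde u(p(X))\le1-\frac{(2-x)(1+x)}6\le\frac23 .
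\]
By Lemma~\ref{lemma:transfer} with $m=1$, an algorithm making $T$ queries returns a set of value at most $2/3+\eta$, except with probability $(T+1)Ce^{-cn}$. The values are bounded and $(2/3)/(3/4)=8/9$, so a small enough $\eta$ proves the claim.
\end{proof}

\section{Conclusion}

For classes of finite-valued subproblems closed under nonnegative combinations and minors, we have identified the approximation threshold of min-oracle algorithms with the gap of the Lagrangian relaxation. This holds for every such class when the oracles are slightly inexact, and for pliable classes when they are exact. In these settings a better worst-case factor needs either exponentially many calls or some other access to the subproblems.

We have not characterized all classes for which the exact statement holds; coverage valuations are a natural test case. Subproblems with infinite costs are not covered. We also do not know whether the threshold in Corollary~\ref{cor:welfare} for submodular bidders persists for arbitrary communication protocols.

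\appendix

\section{Some standard facts}\label{app:facts}

\myparagraph{(F1) Sampling without replacement~\cite{Hoeffding}}
Take $n$ numbers in an interval of length $w$. Their average over a uniformly random subset of size $s$ differs from their overall average by more than $\tau$ with probability at most $2\exp(-2s\tau^2/w^2)$.

\myparagraph{(F2) Projected gradient steps}
Let $Y$ be closed and convex, let $y^1=0\in Y$, and let $y^{j+1}$ be the projection of $y^j+\gamma g^j$ onto $Y$. For $y\in Y$ we have $\|y^{j+1}-y\|^2\le\|y^j+\gamma g^j-y\|^2$. Expanding and summing gives
\[
\sum_{j\le J}\langle y-y^j,g^j\rangle\le\frac{\|y\|^2}{2\gamma}+\frac\gamma2\sum_{j\le J}\|g^j\|^2 .
\]

\myparagraph{(F3) Minimax~\cite{Sion}}
In finite dimension, if $U$ is compact and convex, $V$ is convex and $b$ is affine in each argument, then $\min_U\sup_Vb=\sup_V\min_Ub$.

\myparagraph{(F4) Transportation duality}
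Let $c_1,\ldots,c_n\in[0,B]^L$ and let $P$ be a distribution on $L$. The minimum of $\frac1n\sum_j\E_{\xi_j}c_j$ over distributions $\xi_1,\ldots,\xi_n$ on $L$ with average $P$ equals
\[
\max_{\lambda\in[0,B]^L}\Big[\E_P\lambda+\frac1n\sum_j\min_\ell\,(c_j(\ell)-\lambda_\ell)\Big].
\]
With $\lambda\in\R^L$ this is LP duality. To restrict $\lambda$, first add a constant so that its largest entry is $B$. Raising the negative entries to $0$ then changes none of the inner minima and does not decrease $\E_P\lambda$.

\myparagraph{(F5) Submodularity on chains~\cite{Topkis}}
A function on a product of finite chains is submodular if and only if all its second differences, obtained by raising two distinct variables by one step each, are nonpositive.

\section{Analysis of the hidden partition: proof of Lemma~\ref{lemma:key}}\label{app:key}

Let $q_{\min}$ be the smallest nonzero $q_v(a)$.

\myparagraph{(a)}
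Let $\bar P_{v,a}=p_v$ for all $v,a$. At $\bar P$ both polynomials in~\eqref{eq:lifts} equal $\varphi(p)$, and both have gradient $q_v(a)\nabla_v\varphi(p)$ with respect to $P_{v,a}$. Their second derivatives are bounded on the domain, and $\|P-\bar P\|^2\le\sigma/q_{\min}$. The claim follows from Taylor's theorem.

\myparagraph{(b)}
Each cell is a uniformly random subset of its block, of size at least $nq_{\min}$. If $\sigma>\tau$, then some coordinate of some $P_{v,a}-p_v$ exceeds $\sqrt{\tau/(kh)}$ in absolute value. Apply (F1) and a union bound.

\myparagraph{(c)}
Subtract constants so that each $y_{v,j}$ has minimum $0$, and let $M=\min(\varphi^\circ+y)$.

{\em Step 1: bounding the query.} Choose $B\ge1$, independent of $n$, such that changing one clone changes $\varphi^\circ$ by at most $B/n$. Put
\[
c_{v,j}=\min\{ny_{v,j},B\},\qquad \hat y(X)=\frac1n\sum_{v,j}c_{v,j}(X_{v,j})\le y(X).
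\]
We claim that $\min(\varphi^\circ+\hat y)=M$. Take a minimizer $X$ of $\varphi^\circ+\hat y$. If $ny_{v,j}(X_{v,j})>B$, move this clone to a label of price $0$. This lowers $\hat y$ by $B/n$ and raises $\varphi^\circ$ by at most $B/n$. Repeating, we reach a minimizer on which $\hat y=y$.

{\em Step 2: a bound that does not involve $Z$.} Let $\Theta_v(P)$ be the value in (F4) for the costs $c_{v,1},\ldots,c_{v,n}$. There is a constant $C_0$ such that for all distributions $Q_1,\ldots,Q_k$ on $L$,
\begin{equation}\label{eq:imitate}
\varphi(Q_1,\ldots,Q_k)+\sum_v\Theta_v(Q_v)\ge M-C_0/\sqrt n .
\end{equation}
Indeed, label the clones independently according to optimal distributions $\xi_{v,j}$ from (F4). The random labeling $X'$ has $\E\hat y(X')=\sum_v\Theta_v(Q_v)$ and $\E\|p_v(X')-Q_v\|\le\sqrt{h/n}$. Since $\varphi$ is Lipschitz and $\varphi^\circ(X')+\hat y(X')\ge M$ always, \eqref{eq:imitate} follows.

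{\em Step 3: cells resemble blocks.} The functions $w_{v,j}(\lambda)=\min_\ell(c_{v,j}(\ell)-\lambda_\ell)$ on $[0,B]^L$ take values in $[-B,B]$ and are $1$-Lipschitz in the maximum norm. Take a $\frac\tau{6k}$-net of $[0,B]^L$ with $O(\tau^{-|L|})$ points, and apply (F1) with deviation $\frac\tau{6k}$ to each net point and each cell. Except with probability $C\tau^{-|L|}e^{-c\tau^2n}$, the following holds for all cells $(v,a)$ and all $\lambda\in[0,B]^L$: the average of $w_{v,j}(\lambda)$ over the cell is within $\frac\tau{2k}$ of its average over the block.

{\em Step 4: averaging.} Assume this event, and let $X$ be any labeling. Let $\bar c_{v,a}$ be the average of $c_{v,j}(X_{v,j})$ over cell $(v,a)$. For each $\lambda$ we have $c_{v,j}(X_{v,j})\ge\lambda_{X_{v,j}}+w_{v,j}(\lambda)$. Averaging over the cell and maximizing over $\lambda$ gives $\bar c_{v,a}\ge\Theta_v(P_{v,a})-\frac\tau{2k}$. Since $\mu$ has marginals $q$, we also have $\hat y(X)=\E_{a\sim\mu}\sum_v\bar c_{v,a_v}$. Therefore, by~\eqref{eq:imitate},
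\[
\varphi^\mu(X)+y(X)\ge\E_{a\sim\mu}\Big[\varphi(P_{1,a_1},\ldots,P_{k,a_k})+\sum_v\Theta_v(P_{v,a_v})\Big]-\frac\tau2\ge M-\frac{C_0}{\sqrt n}-\frac\tau2 .
\]
This proves the claim for $\tau\ge2C_0/\sqrt n$. For smaller $\tau$ the claimed bound exceeds $1$ once $C$ is large enough.\qed

\section{Exact disguises: proof of Proposition~\ref{prop:exact}}\label{app:exact}

We may work over $L$. A query $y$ over $D$ induces the query $\ell\mapsto\min_{\pi(a)=\ell}y_{v,j}(a)$ over $L$. It has the same minimum value, and $\pi$ maps minimizers to minimizers. The hidden labeling becomes $\pi(Z)$, which is constant on every cell. Below, $g$ denotes the given function viewed on $L^k$, and $\E_\mu g$ means $\E_{a\sim\mu}\,g(\pi(a))$. The case $|L|=1$ is trivial.

It suffices to obtain loss $O(\eta)$ for each $\eta\in(0,1/2)$, with a constant that depends only on $g$ and $\mu$. Uniform boundedness will be evident from the formulas. In each case we fix a query $y$ and a minimizer $X^0$ of $F+y$, and put $M=\min(F+y)$. We must show that, except with exponentially small probability,
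\begin{equation}\label{eq:goal}
G_Z(X^0)=F(X^0)\qquad\mbox{and}\qquad G_Z+y\ge M\ \mbox{ everywhere.}
\end{equation}
Let $r=r(p)\in[0,1]$ be the average of the $kh$ coordinates of $p$. Every coordinate of $P$ is at most $khr/q_{\min}$, so
\begin{equation}\label{eq:sigmar}
\sigma=O(r^2).
\end{equation}

\subsection{Type (i)}

Write $g=su$, where $s\in\{+1,-1\}$ and $u$ is submodular. Put
\[
\varphi=\tilde u+\eta\,(3r-r^2).
\]
Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a parameter $\kappa\in(0,\eta]$, chosen below, let
\[
\psi(x)=\theta\big(1+\kappa\ln(x/\kappa)\big),\qquad\psi(0)=0,\qquad\sigma_0=\kappa e^{-1/\kappa}.
\]
Then $\psi=0$ on $[0,\sigma_0]$, $\psi=1$ on $[\kappa,\infty)$, and $|x\psi'(x)|+|x^2\psi''(x)|=O(\kappa)$. Define
\[
b=(1-\eta)(\varphi^\mu-\varphi^\circ)+s\kappa\sigma,\qquad U=\varphi^\circ+\psi(\sigma)\,b,\qquad F=s\varphi^\circ,\qquad G_Z=sU .
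\]
With $\lambda=(1-\eta)\psi(\sigma)\in[0,1-\eta]$, we can also write
\begin{equation}\label{eq:U}
U=(1-\lambda)\varphi^\circ+\lambda\varphi^\mu+s\kappa\,\psi(\sigma)\,\sigma .
\end{equation}
Constants in $O(\cdot)$ below do not depend on $\eta$, $\kappa$ or $n$. For Lemma~\ref{lemma:key}(a) this follows by applying it separately to $\tilde u$ and to $3r-r^2$.

\myparagraph{Membership in the class}
By Lemma~\ref{lemma:key}(a), $b=O(\sigma)$ and $\nabla b=O(\sqrt\sigma)$. Since $\sigma$ is a positive semidefinite quadratic form, $\nabla\sigma=O(\sqrt\sigma)$ and $\nabla^2\sigma=O(1)$. When we differentiate $\psi(\sigma)b$ once or twice, the terms in which a derivative falls on $\psi$ are
\[
b\,\psi'\nabla\sigma,\qquad \psi'\,(\nabla\sigma\nabla b^\top+\nabla b\nabla\sigma^\top),\qquad b\,\psi''\nabla\sigma\nabla\sigma^\top,\qquad b\,\psi'\nabla^2\sigma .
\]
Each of them is $O(\kappa)$. Hence at every point $P$,
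\begin{equation}\label{eq:derivatives}
\nabla^iU=(1-\lambda)\nabla^i\varphi^\circ+\lambda\nabla^i\varphi^\mu+O(\kappa),\qquad i=1,2 .
\end{equation}

In our coordinates, a second partial derivative of $\tilde u$ is either zero or an average of second differences of $u$. By (F5) it is nonpositive. Thus all entries of $\nabla^2\varphi$ are at most $-2\eta/(kh)^2$. Put $a_0=q_{\min}/(kh)$. By the chain rule, all entries of $\nabla^2\varphi^\mu$ are nonpositive, and all entries of $\nabla^2\varphi^\circ$ are at most $-2\eta a_0^2$. Since $1-\lambda\ge\eta$, equation~\eqref{eq:derivatives} shows that all entries of $\nabla^2U$ are at most $-2\eta^2a_0^2+O(\kappa)$. This is negative for small $\kappa$.

Raising one clone by one step increases exactly one coordinate of $P$. A second difference of $U$ in two clones is therefore the integral of an entry of $\nabla^2U$ over a (possibly degenerate) parallelogram in the domain. By (F5), $U$ is a submodular function of $X$.

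The optional conditions are also preserved for small $\kappa$.
\begin{itemize}
\item If $u$ is nondecreasing, then entrywise $\nabla\varphi^\mu\ge0$ and $\nabla\varphi^\circ\ge\eta a_0$. So $\nabla U\ge\eta^2a_0-O(\kappa)\ge0$.
\item If $u\ge0$, then $\varphi^\mu\ge0$ and $\varphi^\circ\ge2\eta r$. By~\eqref{eq:sigmar} and~\eqref{eq:U}, $U\ge2\eta^2r-O(\kappa r^2)\ge0$.
\item At the all-zero labeling $r=\sigma=0$, so $U$ equals $u(0,\ldots,0)$ there.
\end{itemize}
The same bounds show that $\varphi^\circ$ has all the required properties. We now fix such a $\kappa$, which does not depend on $n$.

\myparagraph{Loss}
Clearly $F\ge\tilde g(p)-2\eta$. Since $(1-\psi(\sigma))\sigma\le\kappa\le\eta$, Lemma~\ref{lemma:key}(a) and~\eqref{eq:U} give $|U-\varphi^\mu|=O(\eta)$ everywhere. At the hidden labeling, $|s\varphi^\mu-\E_\mu g|\le2\eta$. So~\eqref{eq:disguise} holds with loss $O(\eta)$.

\myparagraph{Oracle answers}
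Apply Lemma~\ref{lemma:key}(b,c) to the polynomial $s\varphi$. Except with probability $Ce^{-cn}$, we have $\sigma(X^0)\le\sigma_0$ and $s\varphi^\mu+y\ge M-\kappa\sigma_0$ everywhere. The first fact gives $G_Z(X^0)=F(X^0)$. By the second fact, \eqref{eq:U} and $\lambda\le\psi(\sigma)$,
\[
G_Z+y\ge M-\lambda\kappa\sigma_0+\kappa\,\psi(\sigma)\,\sigma\ge M+\kappa\,\psi(\sigma)(\sigma-\sigma_0)\ge M ,
\]
since $\psi(\sigma)>0$ only if $\sigma>\sigma_0$. This proves~\eqref{eq:goal}.

\subsection{Type (ii)}

Write $g=-u$ with $u\ge0$, and define
\[
\varphi=\tilde u+\eta r,\qquad F=-\varphi^\circ,\qquad G_Z=-\max\{\varphi^\circ,(1-\eta)\varphi^\mu\}.
\]
Here $\varphi$ is the multilinear extension of $u(X)+\frac\eta k|X|$. So $F$ and $G_Z$ belong to the class, by Proposition~\ref{prop:inexact} and closure under maxima. We have $F\ge\tilde g(p)-\eta$, and at the hidden labeling $G_Z\le(1-\eta)\E_\mu g$. The loss is thus $O(\eta)$.

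Suppose that $G_Z(X)\ne F(X)$, i.e.\ $(1-\eta)\varphi^\mu>\varphi^\circ$ at $X$. As $r$ is linear, $\varphi^\mu\ge\eta r$. Lemma~\ref{lemma:key}(a) then gives
\[
C\sigma\ge\varphi^\mu-\varphi^\circ>\eta\varphi^\mu\ge\eta^2r .
\]
Together with~\eqref{eq:sigmar}, this implies $r\ge r_0$ and $\sigma>\sigma_0$ for some $r_0,\sigma_0\in(0,1]$ independent of $n$.

By Lemma~\ref{lemma:key}(b,c), except with probability $Ce^{-cn}$, we have $\sigma(X^0)\le\sigma_0$ and $-\varphi^\mu+y\ge M-\eta^2r_0$ everywhere. Then $G_Z(X^0)=F(X^0)$. At any $X$ where the two functions differ,
\[
G_Z+y=-\varphi^\mu+y+\eta\varphi^\mu\ge M-\eta^2r_0+\eta^2r\ge M .
\]
This proves~\eqref{eq:goal}.

\subsection{Type (iii)}

Scale $\rho$ so that it is at least $1$ off the diagonal, and let $K=\max g-\min g$. We introduce one auxiliary variable $w_v\in L$ per block for $F$, and one auxiliary variable $W_{v,a}\in L$ per cell for $G_Z$:
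\begin{align*}
F(X)&=\min_{w}\Big[g(w)+\frac Kn\sum_{v,j}\rho(w_v,X_{v,j})\Big],\\
G_Z(X)&=\min_W\Big[\E_{a\sim\mu}\,g(W_{1,a_1},\ldots,W_{k,a_k})+\frac Kn\sum_{v,j}\rho(W_{v,Z_{v,j}},X_{v,j})+\eta\sum_{v,a,a'}\rho(W_{v,a},W_{v,a'})\Big].
\end{align*}
Both functions belong to the class. For all $w,x\in L^k$ we have $g(x)\le g(w)+K\sum_v\rho(w_v,x_v)$. Drawing each $x_v$ independently from $p_v(X)$ gives $F(X)\ge\tilde g(p(X))$. At the hidden labeling, the choice $W_{v,a}=\pi(a)$ gives $G_Z\le\E_\mu g+O(\eta)$. So the loss is $O(\eta)$.

Call $W$ {\em flat} if $W_{v,a}$ does not depend on $a$. Minimizing over flat $W$ gives exactly $F$, so $G_Z\le F$. Normalize each $y_{v,j}$ to have minimum $0$, and put
\[
c_{v,j}(\ell)=\min_{x\in L}\,[K\rho(\ell,x)+ny_{v,j}(x)]\ \in[0,K\max\rho].
\]
Let $\bar c_v(\ell)$ and $\bar c_{v,a}(\ell)$ be the averages of $c_{v,j}(\ell)$ over block $v$ and over cell $(v,a)$. Minimizing over $X$ first, we find
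\[
M=\min_w\Big[g(w)+\sum_v\bar c_v(w_v)\Big].
\]
By (F1), except with probability $Ce^{-cn}$, we have $|\bar c_{v,a}(\ell)-\bar c_v(\ell)|\le\eta/(2k)$ for all $v,a,\ell$. Fix a $W$ that is not flat, add $y(X)$ to the bracket defining $G_Z$, and minimize over $X$. The result is at least
\[
\E_{a\sim\mu}\Big[g(W_{1,a_1},\ldots,W_{k,a_k})+\sum_v\bar c_{v,a_v}(W_{v,a_v})\Big]+\eta\ \ge\ M+\eta/2 .
\]
Flat $W$ give at least $M$, so $G_Z+y\ge M$ everywhere. Since $G_Z\le F$, this also forces $G_Z(X^0)=F(X^0)$. This proves~\eqref{eq:goal}.\qed

\begin{thebibliography}{99}\small

\bibitem{BDO} A.~Badanidiyuru, S.~Dobzinski, and S.~Oren. Optimization with demand oracles. In {\em ACM EC}, 2012.

\bibitem{DNS} S.~Dobzinski, N.~Nisan, and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. {\em Mathematics of Operations Research}, 35(1), 2010.

\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak. Communication complexity of combinatorial auctions with submodular valuations. In {\em SODA}, 2013.

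\bibitem{Dong} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In {\em NeurIPS}, 2022. arXiv:2208.03811.

\bibitem{EVW} A.~Ene, J.~Vondr\'ak, and Y.~Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In {\em SODA}, 2013.

\bibitem{Ezra} T.~Ezra, M.~Feldman, E.~Neyman, I.~Talgam-Cohen, and S.~M. Weinberg. Settling the communication complexity of combinatorial auctions with two subadditive buyers. In {\em FOCS}, 2019.

\bibitem{FFT} U.~Feige, M.~Feldman, and I.~Talgam-Cohen. Oblivious rounding and the integrality gap. In {\em APPROX}, 2016.

\bibitem{FMV} U.~Feige, V.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. {\em SIAM Journal on Computing}, 40(4), 2011.

\bibitem{FV} U.~Feige and J.~Vondr\'ak. The submodular welfare problem with demand queries. {\em Theory of Computing}, 6, 2010.

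\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58, 1963.

\bibitem{KP} V.~Kolmogorov and T.~Pock. One-sided Frank-Wolfe algorithms for saddle problems. In {\em ICML}, 2021. arXiv:2101.12617.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. {\em SIAM Journal on Computing}, 44(1), 2015.

\bibitem{LAK} A.~Lev-Ran, P.~Arkhipov, and V.~Kolmogorov. Tighter relaxations for MAP-MRF optimization via Singleton Arc Consistency. arXiv:2605.13392, 2026.

\bibitem{NS} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. {\em Journal of Economic Theory}, 129(1), 2006.

\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In {\em STOC}, 2008.

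\bibitem{RS} P.~Raghavendra and D.~Steurer. How to round any CSP. In {\em FOCS}, 2009.

\bibitem{Sion} M.~Sion. On general minimax theorems. {\em Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. {\em SIAM Journal on Computing}, 40(6), 2011.

\bibitem{SK} P.~Swoboda and V.~Kolmogorov. MAP inference via block-coordinate Frank-Wolfe algorithm. In {\em CVPR}, 2019.

\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. {\em Operations Research}, 26(2), 1978.

\bibitem{Von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. {\em SIAM Journal on Computing}, 42(1), 2013.

\end{thebibliography}

\end{document}
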